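\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hc}{\widehat c}
\newcommand{\hb}{\widehat b}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE\bf Multiple testing along a tree\\[2mm] with estimated multiplicity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ehm, Kornmeier and Heinrich showed that top-down testing on a tree controls the familywise error, under any dependence, if the levels obey a local Bonferroni condition. We show that the terms in this condition may be estimated from the data under test. Given marginal sub-Gaussian tail bounds, a rooted subtree of $N$ effects in a binary tree of any depth can then be found at the price of correcting for at most $N^{2+o(1)}$ tests. We determine the optimal exponent as a function of the depth, and prove that procedures relying on null distributions alone must pay for the whole tree. Two applications are outlined.
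\end{abstract}

\section{Introduction}

When hypotheses are arranged in a tree and tested from the root downward, most of them are usually never reached. This raises two questions.\\
Q1: If the dependence between the tests is unknown, must one still correct for the {\em whole} tree?\\
Q2: If not, how small can the correction be?

As to Q1, the established procedures do spread the error budget over the whole tree. Ehm, Kornmeier \& Heinrich (2009, 2010) studied a version of the ``Conquer and Divide'' procedure [CaD] of Heinrich et al.~(2008). They proved that it controls the familywise error if the level at each vertex is at least the sum of the levels at its children. Meinshausen (2008) has a closely related result. Later refinements exploit logical relations and pass on the levels of exhausted branches; they include the inheritance procedure (Goeman \& Solari 2010, Goeman \& Finos 2012).

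Larger gains have been obtained under independence assumptions (Duan et al.~2020; see Soni \& Haupt 2014 for a related recovery problem). Bowers et al.~(2026) relax the levels by means of anticipated effect sizes. Their bounds require tests that remain valid conditionally on earlier decisions, and their theorem on adapting to the pruned tree has been withdrawn.

This note answers both questions. We extend the result of Ehm et al.\ to Bonferroni sums with estimated terms, and construct suitable estimates from marginal tail bounds. To see the gain, take a binary tree with $N^{\lambda+o(1)}$ vertices, each carrying a normal statistic of variance one. Let the nonzero means occupy a rooted subtree of at most $N$ vertices and have modulus at least $\delta\sqrt{2\log N}$. We ask that all of them be found, with the familywise error controlled under arbitrary dependence. The critical values of $\delta$ turn out to be as follows.

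\begin{center}
\begin{tabular}{lll}
error control may rely on & power is required under & critical $\delta$\\ \hline
null distributions only & independence, or any dependence & $1+\sqrt\lambda$\\
marginal tail bounds & any dependence & $1+\sqrt{\gamma(\lambda)}$\\
marginal tail bounds & independence & $2$
\end{tabular}
\end{center}
Here
\begin{equation}\label{gamma}
\gamma(\lambda)=\begin{cases}\frac15\bigl(4\lambda-1+2\sqrt{3\lambda-\lambda^2-1}\,\bigr), & 1\le\lambda\le 5/2,\\ 2, & 5/2\le\lambda\le\infty.\end{cases}
\end{equation}
The first line limits CaD, the inheritance procedure, and every other method that is valid for arbitrary $p$-values. It agrees with the boundary for unstructured supports (Gao \& Stoev 2020). The other two lines are attained by a single procedure whose only input parameter is $\alpha$. Since $\gamma(\lambda)<\lambda$ for $\lambda>1$, the improvement is strict there, and it grows without bound with the depth.

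Spending part of the level to learn about nuisance parameters is an idea of Berger \& Boos (1994). Closest in spirit to our method is the work of Zrnic \& Fithian (2024a,b), who correct only for those questions that could plausibly have been selected. The particular feature here is that the confidence bounds used need not hold simultaneously. The Markov argument that permits this is a weighted form of the one behind R\"uger's (1978) test.

Section 2 gives the procedure and its error control, Section 3 the thresholds, and Section 4 two applications.

\section{The testing procedure}

Let $\cV$ be a finite tree with root $v_0$. Write $u\preceq v$ if $u$ lies on the path from $v_0$ to $v$, ends included. A {\em stem} is a set $S\subset\cV$ that contains the ancestors of each of its members. Its {\em boundary} $\partial S$ consists of the vertices outside $S$ whose proper ancestors all lie in $S$. In particular $\partial\emptyset=\{v_0\}$.

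Each vertex $v$ carries a null-hypothesis $\cH(v)$ and a sequence of tests, indexed by $b=1,2,\ldots$, whose rejection regions are nonincreasing in $b$. The procedure CaD$_b$ rejects $\cH(v)$ if the $b$-th test rejects at every $u\preceq v$. With $P$ denoting the law of the data, put
$$
c_b(v)=P\,[\mbox{CaD$_b$ rejects a true hypothesis at $v$ or below $v$}].
$$
These numbers are unknown. Suppose we have statistics $\hc_b(v)\ge0$, nonincreasing in $b$, and a number $\eta\ge0$ with the following property.

\medskip\noindent
(E) \ For every $P$ in the model there is a non-random stem $D$, containing only false hypotheses, such that $P\,[\hc_b(v)<c_b(v)]\le\eta$ for each $b$ and each $v\in\partial D$.

\medskip\noindent
The stem $D$ need not be known. Given $\alpha>0$, we say that $b$ satisfies the {\em estimated Bonferroni} condition if

\medskip\noindent
(EB) \ $\sum_{v\in\partial S}\hc_b(v)\le\alpha$ for every stem $S$.

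\medskip\noindent
The procedure is then as follows.

\medskip\noindent
[ECaD] {\it Find the least $b$ satisfying {\rm (EB)}, call it $\hb$, and run {\rm CaD}$_{\hb}$ on the same data. If there is no such $b$, put $\hb=\infty$ and reject nothing.}

\medskip\noindent
Let $\pi_1$ denote the familywise error, that is, the probability of rejecting some true hypothesis.

\begin{theorem}\label{main}
Under condition {\rm (E)} the procedure {\rm ECaD} satisfies $\pi_1\le(\sqrt\alpha+\sqrt\eta\,)^2$.
\end{theorem}

\noindent{\em Proof.}
Consider finitely many random variables $Y_i\ge0$ and constants $y_i\ge0$ with $P[Y_i<y_i]\le\eta$. We claim that
\begin{equation}\label{markov}
P\Bigl[\sum\nolimits_i Y_i\le r\Bigr]\le\frac{\eta s}{s-r}\qquad\mbox{whenever}\quad \sum\nolimits_i y_i\ge s>r\ge0 .
\end{equation}
Indeed, put $y=\sum_i y_i$. The event in question implies $\sum_i y_i1\{Y_i<y_i\}\ge y-r$. By Markov's inequality this has probability at most $\eta y/(y-r)\le\eta s/(s-r)$.

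Now fix $P$ and its stem $D$. Every true hypothesis lies at or below a vertex of $\partial D$, so the familywise error of CaD$_b$ is at most $s_b=\sum_{v\in\partial D}c_b(v)$. Fix $s>\alpha$, and let $b^*$ be the least $b$ with $s_b\le s$, or $\infty$ if there is none. This index is not random.

If $b^*\le\hb<\infty$, every rejection of ECaD is a rejection of CaD$_{b^*}$. Hence the probability of a false rejection together with $\hb\ge b^*$ is at most $s$. For $b<b^*$, the event $\hb\le b$ implies $\sum_{v\in\partial D}\hc_b(v)\le\alpha$, while $s_b>s$. By (\ref{markov}) it has probability at most $\eta s/(s-\alpha)$. These events increase with $b$, so the same bound holds for $P[\hb<b^*]$. Thus
$$
\pi_1\le s+\frac{\eta s}{s-\alpha}.
$$
Take $s=\alpha+\sqrt{\alpha\eta}$ if $\eta>0$, and let $s\downarrow\alpha$ if $\eta=0$. \qed

\bigskip\noindent
{\bf Remarks.} Proposition 2.1 of Ehm et al.~(2009) is a special case with $\eta=0$. There the test at $v$ has a fixed level $\alpha(v)$, with $\alpha(v_0)=\alpha$. Condition (E) holds with $\hc_b(v)=\alpha(v)$ and $D$ the largest stem of false hypotheses. Their local Bonferroni condition implies (EB), because adding a boundary vertex to a stem replaces it, in the boundary, by its children. In general (EB) can be checked in one upward pass: if $M(v)$ is the larger of $\hc_b(v)$ and the sum of $M$ over the children of $v$, it reads $M(v_0)\le\alpha$.

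\medskip
We next construct estimates. Suppose that we observe $Z_v=\theta_v+\xi_v$, and that $\cH(v)$ states $\theta_v=0$. Put $\psi(x)=2\exp(-\max(x,0)^2/2)$ and assume

\medskip\noindent
(G) \ $P\,[|\xi_v|\ge x]\le\psi(x)$ for all $x$ and all $v\in\cV$.

\medskip\noindent
This concerns the marginal laws only, and it holds if they are standard normal. Let $X_v=|Z_v|$. The $b$-th test rejects if $X_v\ge b$, so all layers use the same critical value. Let $n_v$ be the number of vertices at or below $v$.

Fix $0<\alpha<1$. For integers $1\le a<t$ put $\beta=\alpha/(9t^3)$, define $z>0$ by $\psi(z)=\beta$, and let
$$
U=\{v:\ X_u>a\ \mbox{for all proper ancestors $u$ of $v$}\},\qquad
T(v)=\sum_{u\preceq v}\psi\bigl(\max(X_u-z,t)-a\bigr).
$$
Thus $U$ is the part of the tree reached by a lenient preliminary search. The sum $T(v)$ estimates the risk that this search overlooks an effect larger than $t$ on the path to $v$. Define
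\begin{equation}\label{chat}
\hc_b(v)=\begin{cases}
1, & v\in U,\ T(v)>\beta,\\
\min\bigl\{\psi\bigl(b-\min(X_v+z,t)\bigr),\ n_v\psi(b)\bigr\}, & v\in U,\ T(v)\le\beta,\ X_v\le t+z,\\
0, & \mbox{otherwise.}
\end{cases}
\end{equation}
Let $\hb_{a,t}$ be the least $b$ satisfying (EB) with $\beta$ in place of $\alpha$. The {\em calibrated} CaD procedure uses the critical value $\hb=\min_{a,t}\hb_{a,t}$.

\begin{corollary}\label{valid}
Under condition {\rm (G)} calibrated {\rm CaD} satisfies $\pi_1\le\alpha$, for every tree, every $\theta$, and every joint law of the $\xi_v$.
\end{corollary}

\noindent{\em Proof.}
Fix $a$ and $t$. We verify (E) with $\eta=4\beta$. Put $T^*(v)=\sum_{u\preceq v}\psi(|\theta_u|-a)$ and
$$
D=\{v:\ T^*(v)\le2\beta,\ \mbox{and}\ |\theta_u|>t\ \mbox{for all}\ u\preceq v\}.
$$
This is a non-random stem of false hypotheses. Let $v\in\partial D$. Its proper ancestors lie in $D$, and $P[X_u\le a]\le\psi(|\theta_u|-a)$. Hence $P[v\notin U]\le2\beta$.

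Suppose first that $|\theta_v|\le t$. A false rejection at or below $v$ requires $X_v\ge b$. It also requires $X_u\ge b$ for one of at most $n_v$ true hypotheses. Therefore
$$
c_b(v)\le\min\{1,\ \psi(b-|\theta_v|),\ n_v\psi(b)\}.
$$
With probability at least $1-\beta$ we have $|\xi_v|<z$, and then $X_v\le t+z$ and $|\theta_v|\le\min(X_v+z,t)$. If also $v\in U$, one of the first two lines of (\ref{chat}) applies, and either gives $\hc_b(v)\ge c_b(v)$.

Suppose next that $|\theta_v|>t$. Then $T^*(v)>2\beta$, since $v\notin D$. For each $u\preceq v$ we have $\max(X_u-z,t)\le|\theta_u|$ with probability at least $1-\beta$, in which case the $u$-term of $T(v)$ is at least that of $T^*(v)$. By (\ref{markov}), $P[T(v)\le\beta]\le2\beta$. So $\hc_b(v)=1$ with probability at least $1-4\beta$.

This proves (E). By Theorem \ref{main}, CaD with critical value $\hb_{a,t}$ has familywise error at most $(\sqrt\beta+2\sqrt\beta)^2=\alpha/t^3$. Since $\hb$ equals one of the $\hb_{a,t}$, we obtain $\pi_1\le\sum_{t\ge2}(t-1)\alpha/t^3\le\alpha$. \qed

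\section{The detection thresholds}

From now on $\cV$ is the complete binary tree with layers $0,\ldots,L$. The level $\alpha$ is fixed, $N\to\infty$, and $L/\log_2N\to\lambda\in[1,\infty]$. Put $\rho=\sqrt{2\log N}$. For $\delta>0$ let $\Theta(N,\delta)$ be the set of all $\theta$ whose support is a stem of at most $N$ vertices, on which $|\theta_v|\ge\delta\rho$.

Consider the infimum, over $\theta\in\Theta(N,\delta)$ and over a class of noise laws, of the probability of rejecting all false hypotheses. A sequence of procedures {\em succeeds} for that class if this infimum tends to 1. It {\em fails} if the infimum is at most $\alpha+o(1)$, a value that can be reached without looking at the data.

One of the power statements uses weak dependence along branches, with a fixed constant $\kappa$.

\medskip\noindent
(W) \ For every downward path of $k$ vertices and every $x>0$, the probability that $|\xi_v|>x$ throughout the path is at most $2^k\exp(-kx^2/(2\kappa))$.

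\medskip\noindent
Independent noise obeying (G) satisfies (W) with $\kappa=1$. Centered, jointly normal noise satisfies (W) if its covariance matrices along paths have eigenvalues at most $\kappa$; apply the normal tail bound to the $2^k$ sums $\sum\pm\xi_v$.

\begin{theorem}\label{sharp}
{\rm (i)} Calibrated {\rm CaD} succeeds for the class {\rm (G)} if $\delta>1+\sqrt{\gamma(\lambda)}$. It succeeds for the class of laws satisfying both {\rm (G)} and {\rm (W)} if $\delta>2$.

\smallskip\noindent
{\rm (ii)} Let a sequence of procedures satisfy $\pi_1\le\alpha$ for all $\theta$ and all noise laws with standard normal marginals. Then it fails for that class if $\delta<1+\sqrt{\gamma(\lambda)}$. It fails for independent standard normal noise if $\delta<2$.

\smallskip\noindent
{\rm (iii)} Let a sequence of procedures satisfy $\pi_1\le\alpha$ whenever each $Z_v$ belonging to a true hypothesis is standard normal, nothing else being assumed. Then it fails for independent standard normal noise if $\delta<1+\sqrt\lambda$. This holds even if error control is demanded only when each hypothesis above layer $L$ is true exactly if those of both its children are.
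\end{theorem}

\noindent
The procedures in (ii) and (iii) may be randomized, may use all of $(Z_v)$, and may depend on $N$ and $\delta$.

\medskip\noindent{\em Proof.}
We first note that $\gamma(\lambda)$ is the maximum of $y^2$ over all $x,y\ge0$ with
\begin{equation}\label{region}
x^2+(y-x)^2\le1,\qquad x^2+y^2\le\lambda .
\end{equation}
The pair $(0,1)$ is feasible. The first inequality has no solution if $y>\sqrt2$, and for $1\le y\le\sqrt2$ its least solution is $x=(y-\sqrt{2-y^2})/2$. The second inequality then becomes $y^2+(1-y\sqrt{2-y^2})/2\le\lambda$. Its left side increases from 1 to $5/2$, and exceeds $y^2$ for $y>1$. Solving for $y^2$ gives (\ref{gamma}), and shows that $1<\gamma(\lambda)<\lambda$ for $\lambda>1$.

\medskip\noindent{\em Part {\rm (i)}, arbitrary dependence.}
Let $S$ be the support of $\theta$, so that $|S|\le N$ and $|\partial S|\le N+1$. For any fixed $\varepsilon>0$, the event
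$$
G=\{|\xi_v|\le(1+\varepsilon)\rho\ \mbox{for all}\ v\in S\cup\partial S\}
$$
has probability tending to 1, by a union bound. This and all later estimates are uniform in $\theta$ and in the noise law. It suffices to find $a,t,b$ such that, with probability tending to 1, we have $X_v\ge b$ on $S$ and $\sum_v\hc_b(v)\le\beta$. We shall take $t=O(\rho)$, so that $\beta=N^{-o(1)}$ and $z=o(\rho)$. Call a quantity {\em negligible} if it is $O(N^{-c})$ for some $c>0$. Such a quantity is $o(\beta)$.

Choose $y>\sqrt{\gamma(\lambda)}$ and $\varepsilon>0$ with $1+2\varepsilon<y<\delta-1-\varepsilon$, and put
$$
a=\lceil(1+\varepsilon)\rho\rceil,\qquad t=\lceil(1+2\varepsilon)\rho\rceil,\qquad b=\lfloor y\rho\rfloor .
$$
On $G$, for large $N$, we have $X_v\ge b>t+z$ on $S$ and $X_v\le a$ on $\partial S$. Hence $U=S\cup\partial S$. If moreover $T\le\beta$ on $U$, then
$$
\sum_v\hc_b(v)\le W:=\sum_{v\in\partial S}\min\{\psi(b-z-|\xi_v|),\ n_v\psi(b)\}.
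$$
Split each term according to the integer part $j$ of $|\xi_v|$. Since $\sum_{v\in\partial S}n_v\le|\cV|$,
\begin{equation}\label{slices}
E[W1_G]\le\sum_{j=0}^a\psi(j)\,\min\{(N+1)\psi(b-z-j-1),\ |\cV|\psi(b)\}.
\end{equation}
With $x=j/\rho\in[0,y]$, the $j$-th term is at most $N^{h(x)+o(1)}$, uniformly in $j$, where
$$
h(x)=\min\{1-x^2-(y-x)^2,\ \lambda-x^2-y^2\}.
$$
No $x$ satisfies (\ref{region}) for our $y$. So the continuous function $h$ has a negative maximum on $[0,y]$, and (\ref{slices}) is negligible. By Markov's inequality, $P[W\le\beta]\to1$.

It remains to bound $T$. On $G$, for $v\in U$,
$$
T(v)\le\psi(t-a)+\sum_{u\in S,\ u\preceq v}\psi(X_u-z-a).
$$
The first term is negligible. If $\lambda<\infty$, the sum is at most $(L+1)\psi(b-z-a)$, which is negligible too. If $\lambda=\infty$, we use $\delta\rho-a\ge b$ to bound the sum, for all $v$ at once, by $W'=\sum_{u\in S}\psi(b-z-|\xi_u|)$. Splitting as in (\ref{slices}), and using $x^2+(y-x)^2\ge y^2/2$, we get $E[W'1_G]\le N^{1-y^2/2+o(1)}$. This is negligible because $y^2>\gamma(\infty)=2$. In both cases $T\le\beta$ on $U$ with probability tending to 1.

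\medskip\noindent{\em Part {\rm (i)}, weak dependence.}
We begin with a fact that holds for any $\theta$ with at most $N$ nonzero entries. Let $a\ge\varepsilon\rho$ and fix an integer $k>\kappa/\varepsilon^2$. Consider the downward paths of $k$ vertices, all with $\theta_v=0$, that start at the root or at a child of a vertex of the support. By (W), the probability that $X_v>a$ throughout one of them is at most $(2N+1)4^kN^{-k\varepsilon^2/\kappa}$, which tends to 0. Consequently,

\smallskip\noindent
(*) with probability tending to 1, no downward path in $U$ contains more than $k$ consecutive vertices with $\theta_v=0$, and $|U|\le N+(2N+1)2^k$.

\smallskip
Now put $\varepsilon=(\delta-2)/4$, $a=\lceil\varepsilon\rho\rceil$, $t=\lceil2\varepsilon\rho\rceil$ and $b=\lfloor(1+3\varepsilon)\rho\rfloor$. On $G$ we have $X_v\ge b$ on $S$. If the event in (*) also occurs, then for $v\in U$
$$
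T(v)\le N\psi(b-z-a)+k\psi(t-a),
$$
which is negligible. Hence $\sum_v\hc_b(v)\le|U|\,\psi(b-t)\le N^{1-(1+\varepsilon)^2+o(1)}$, which is negligible as well. This proves (i).

\medskip\noindent{\em Preparations for {\rm (ii)} and {\rm (iii)}.}
Marginals can be corrected at small cost, in the following sense.

\smallskip\noindent
(**) Let $Q$ be a law on $\mathbb R^\cV$ whose marginals satisfy $Q_v\le(1+\varepsilon)F_v$, for given laws $F_v$ and some $\varepsilon>0$. Then some law with marginals $F_v$ lies within total variation distance $\varepsilon$ of $Q$.

\smallskip\noindent
Indeed, $\nu_v=((1+\varepsilon)F_v-Q_v)/\varepsilon$ is a probability measure, and $(Q+\varepsilon\bigotimes_v\nu_v)/(1+\varepsilon)$ is such a law.

Let $\varphi_w$ be the normal density with mean $w\rho$ and variance 1. For a finite $\lambda'\in[1,\lambda]$, chosen below, put $\ell=\min(L,\lceil\lambda'\log_2N\rceil)$. Let $m$ be the largest integer less than $\ell$ with $2^m(\ell+2)\le N$. Then
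$$
2^m=N^{1+o(1)},\qquad 2^{m+1-\ell}=N^{1-\lambda'+o(1)}.
$$
For each vertex in layer $m$, its descendants in layers $m+1,\ldots,\ell$ form a {\em block}. The $2^{\ell-m-1}$ left children in the last layer of a block are its {\em tips}. Independently in each block pick a tip uniformly at random. The path within the block that ends at this tip is the {\em spine}.

In both constructions below, $\theta_v=\delta\rho$ in layers $0,\ldots,m$ and on some of the spines, and $\theta_v=0$ elsewhere. Thus $\theta\in\Theta(N,\delta)$. Since $\Theta(N,\delta)$ shrinks as $\delta$ grows, we are free to increase $\delta$ within the range considered.

\medskip\noindent{\em Part {\rm (iii)}.}
Assume $\delta>1$, and choose $\lambda'$ with $\delta<1+\sqrt{\lambda'}$. Take $y\in(\delta-1,\delta)$ so close to $\delta-1$ that $y^2-(\delta-y)^2<\lambda'-1$. Make each block {\em active} with probability $1/2$, independently. Put $\theta_v=\delta\rho$ on the spines of the active blocks, and add independent standard normal noise.

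Call a block {\em weak} if it is active and $Z_v\le y\rho$ at the tip of its spine. Call it {\em quiet} if it is weak or inactive. The blocks are weak independently, each with probability $N^{-(\delta-y)^2+o(1)}$. As $\delta-y<1$, a weak block exists with probability tending to 1.

Condition on the set of quiet blocks. A block is quiet with probability at least $1/2$. So at any tip $v$ of a quiet block, the conditional density of $Z_v$ is at most
$$
\varphi_0+2^{m+1-\ell}\varphi_\delta1_{(-\infty,y\rho]}\ \le\ \bigl(1+N^{1-\lambda'+y^2-(\delta-y)^2+o(1)}\bigr)\varphi_0=(1+o(1))\varphi_0 .
$$
Below layer $\ell$ all $Z_v$ are standard normal. Declare true the hypotheses at or below the tips of quiet blocks, and all others false. This assignment obeys the logical restriction in (iii), since the right child of a false vertex is false. By (**), the conditional law of the data is within $o(1)$ of a law for which error control is required under this assignment. So the procedure rejects at a tip of a quiet block with probability at most $\alpha+o(1)$.

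If a weak block exists, rejecting on the whole support of $\theta$ entails such a rejection. The probability of rejecting on the whole support is therefore at most $\alpha+o(1)$ on average over $\theta$, and hence for some $\theta$.

\medskip\noindent{\em Part {\rm (ii)}, independent noise.}
For $1<\delta<2$ repeat this construction with $\lambda'=1$, replacing $\ell$ by $m+1$ once $m$ has been chosen. Each block now has a single tip, which is its whole spine. Given the set of quiet blocks, the density at the tip is at most $(1+o(1))\varphi_0$ in a quiet block. It is at most $(1+o(1))\varphi_\delta$ in any other block, because $y<\delta$. The remaining $Z_v$ are normal with variance 1 and fixed means. So (**) now yields a law all of whose marginals are normal with variance 1, with mean 0 at the tips of quiet blocks. The conclusion follows as before.

\medskip\noindent{\em Part {\rm (ii)}, arbitrary dependence.}
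The case $\lambda=1$ has just been settled. Otherwise choose $\lambda'>1$ with $\delta<1+\sqrt{\gamma(\lambda')}$, and assume $\delta\ge2$. Slightly shrinking a maximizing pair in (\ref{region}), we find $x\in(0,1)$ and $y\in(\delta-1,\sqrt2)$ with $x^2+(y-x)^2<1$ and $x^2+y^2<\lambda'$. Taking $s_1$ just above $x^2$ and $s_2$ just below 1, we obtain
\begin{equation}\label{exps}
x^2<s_1,\qquad(\delta-y)^2<s_2<1,\qquad(y-x)^2<s_2-s_1,\qquad y^2<s_2-s_1+\lambda'-1 .
\end{equation}
Put $\tau_i=N^{-s_i}$. We construct data that fit two different mean vectors, $\theta$ and $\theta'$. Both equal $\delta\rho$ in layers $0,\ldots,m$ and vanish below layer $\ell$. The blocks receive the following types, independently of each other and of the spines. Entries of $\theta$ and $\theta'$ not specified in the table are zero.

\begin{center}
\begin{tabular}{llll}
type & probability & $\theta$ in the block & $\theta'$ in the block\\ \hline
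active & $1/2-\tau_2$ & $\delta\rho$ on the spine & $\delta\rho$ on the spine\\
fake & $\tau_2$ & $\delta\rho$ on the spine & $x\rho$ everywhere above layer $\ell$\\
decoy & $\tau_1$ & $0$ & $x\rho$ everywhere above layer $\ell$\\
empty & $1/2-\tau_1$ & $0$ & $0$
\end{tabular}
\end{center}

Let $f$ be the uniform density on $[y\rho,y\rho+1]$, and let $g$ be $\varphi_x$ conditioned on $[x\rho-\sqrt\rho,\,x\rho+\sqrt\rho]$. For each fixed $w$,
\begin{equation}\label{dens}
f\le N^{(y-w)^2+o(1)}\varphi_w,\qquad g\le N^{x^2+o(1)}\varphi_0,\qquad g\le(1+o(1))\varphi_x .
\end{equation}
Given the types and spines, draw the $Z_v$ independently. On the spine of a fake block use the density $f$. At the other vertices of fake and decoy blocks above layer $\ell$ use $g$. At every remaining vertex $\theta_v=\theta'_v$, and we use the normal law with this mean and variance 1.

Condition on $\theta$. This reveals for each block whether it is active or fake, and then its spine, or else that it is decoy or empty. In the first case it is fake with probability $2\tau_2\le2\tau_1$; in the second it is a decoy with probability $2\tau_1$. By (\ref{exps}) and (\ref{dens}), the conditional density of $Z_v$ at a vertex of a block is at most
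\begin{align*}
\varphi_\delta+2\tau_2f&\le(1+o(1))\varphi_\delta &&\mbox{if }\theta_v=\delta\rho,\\
\varphi_0+2\tau_1g&\le(1+o(1))\varphi_0 &&\mbox{if }\theta_v=0 .
\end{align*}

Condition instead on $\theta'$. This identifies the active and the empty blocks, where the $Z_v$ are exactly normal with means $\theta_v'$. Any other block is fake with probability at most $\tau_2/\tau_1$, and its spine is still uniform and independent of its type. In such a block the conditional density of $Z_v$ is at most
\begin{align*}
g+(\tau_2/\tau_1)f&\le(1+o(1))\varphi_x &&\mbox{above layer }\ell,\\
\varphi_0+(\tau_2/\tau_1)2^{m+1-\ell}f&\le(1+o(1))\varphi_0 &&\mbox{in layer }\ell,
\end{align*}
again by (\ref{exps}) and (\ref{dens}). The $o(1)$ terms depend on neither $v$, $\theta$ nor $\theta'$.

Apply (**) conditionally on $\theta'$. By the assumed error control, the procedure rejects at some $v$ with $\theta'_v=0$ with probability at most $\alpha+o(1)$. Since $2^m\tau_2\to\infty$, a fake block exists with probability tending to 1. At the tip of its spine $\theta_v\ne0=\theta'_v$. Hence the probability of rejecting on the whole support of $\theta$ is at most $\alpha+o(1)$, and the same holds conditionally on some value of $\theta$. For this value, (**) replaces the conditional law by one with exactly standard normal noise marginals, changing the probability by $o(1)$. This completes the proof. \qed

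\bigskip\noindent
{\bf Remarks.} For $\lambda<\infty$ the bound in (iii) is attained by the original CaD with level $\alpha2^{-j}$ in layer $j$, whose critical values are at most $(\sqrt\lambda+o(1))\rho$. So no refinement that uses null distributions alone can improve on its threshold, and some information such as (G) about the false hypotheses is indispensable. For a signal along one full branch, that version of CaD needs means of order $\sqrt L$, whereas $(1+\sqrt2+\varepsilon)\sqrt{2\log L}$ suffices for calibrated CaD.

The error control is exact in finite samples, but the comparison of power is asymptotic. The constants in (\ref{chat}) have not been tuned, and for small trees the earlier procedures may well be better. As the thresholds do not depend on $\alpha$, one can run the inheritance procedure at level $(1-\varepsilon)\alpha$, add the rejections of calibrated CaD at level $\varepsilon\alpha$, and retain (i). The least favourable dependent laws in (ii) are not jointly normal, and we do not determine the threshold for the smaller class of jointly normal laws.

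\medskip
Under (W) the critical value is small even if the effects have arbitrary sizes and positions.

\begin{corollary}\label{crit}
Assume {\rm (G)} and {\rm (W)}, and let at most $N$ of the $\theta_v$ be nonzero. Put $\sigma=\sqrt{2\log N}+\sqrt{2\log(L+1)}$. Then for every $\varepsilon>0$ calibrated {\rm CaD} satisfies $P[\hb\le(1+\varepsilon)\sigma]\to1$ as $N\to\infty$, uniformly in $L$ and $\theta$.
\end{corollary}

\noindent{\em Proof.}
Take $a=\lceil\varepsilon\rho\rceil$, $t=a+\lceil\sqrt{2\log(L+1)}+\varepsilon\sigma\rceil$ and $b=t+\lceil\rho+\varepsilon\sigma\rceil$. Then $1/\beta=O(\sigma^3)$, and for all $v$
$$
T(v)\le(L+1)\psi(t-a)\le2e^{-\varepsilon^2\sigma^2/2}=o(\beta).
$$
On the event in (*) it follows that $\sum_v\hc_b(v)\le|U|\psi(b-t)=O(e^{-\varepsilon^2\sigma^2/2})=o(\beta)$. Hence $\hb\le b\le(1+3\varepsilon)\sigma+3$, and $\varepsilon$ is arbitrary. \qed

\section{Two possible applications}

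Both settings were proposed for CaD by Ehm et al.~(2009).

\medskip\noindent
{\bf Locating activity in a time series.}
Split a record of length $n=2^L$, such as an EEG trace, into dyadic intervals, and let $Z_v$ be the standardized sum over interval $v$. Condition (G) holds for Gaussian noise if each sum is divided by an upper bound on its standard deviation. The strong correlation between an interval and its halves does not affect Corollary \ref{valid}. For white noise the correlations along a path are $2^{-|i-j|/2}$, so (W) holds with $\kappa=3+2\sqrt2$. If the mean vanishes outside $k$ time points, then at most $k(L+1)$ of the $\theta_v$ are nonzero. For $k=n^q$ with $0<q<1$, Corollary \ref{crit} gives a critical value of at most $(1+o(1))\sqrt{2q\log n}$ in every layer. Halving the level at each split leads to $(1+o(1))\sqrt{2\log n}$ in the last layer.

\medskip\noindent
{\bf Selection of wavelet coefficients.}
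The Haar detail coefficients of $n=2^{L+1}$ observations form a binary tree of depth $L$. A step function with $k$ jumps has at most $k$ nonzero coefficients in each layer. For fixed $k$ and standard Gaussian white noise, Corollary \ref{crit} gives a threshold of at most $(2+o(1))\sqrt{2\log\log n}$. This compares with the universal threshold $\sqrt{2\log n}$ of Donoho \& Johnstone (1994). The probability of keeping any coefficient whose true value is zero is at most $\alpha$, and it remains so under any dependence compatible with (G). As always with CaD, a coefficient is kept only if all its ancestors are. The risk of the resulting curve estimate is not studied here.

\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \leftmargin 7mm \itemindent -7mm}

\item {\sc Berger, R.~L.~\& Boos, D.~D.}~(1994). P values maximized over a confidence set for the nuisance parameter. {\em J.~Amer.~Statist.~Assoc.} {\bf 89}, 1012--1016.

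\item {\sc Bowers, J., Kim, D.~\& Chen, N.}~(2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, with correction notice of August 2026.

\item {\sc Donoho, D.~L.~\& Johnstone, I.~M.}~(1994). Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika} {\bf 81}, 425--455.

\item {\sc Duan, B., Ramdas, A.~\& Wasserman, L.}~(2020). Familywise error rate control by interactive unmasking. arXiv:2002.08545.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.}~(2009). Multiple testing via successive subdivision. arXiv:0902.2296.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.~P.}~(2010). Multiple testing along a tree. {\em Electron.~J.~Statist.} {\bf 4}, 461--471.

\item {\sc Gao, Z.~\& Stoev, S.}~(2020). Fundamental limits of exact support recovery in high dimensions. {\em Bernoulli} {\bf 26}, 2605--2638.

\item {\sc Goeman, J.~J.~\& Finos, L.}~(2012). The inheritance procedure: multiple testing of tree-structured hypotheses. {\em Stat.~Appl.~Genet.~Mol.~Biol.} {\bf 11}(1).

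\item {\sc Goeman, J.~J.~\& Solari, A.}~(2010). The sequential rejection principle of familywise error control. {\em Ann.~Statist.} {\bf 38}, 3782--3810.

\item {\sc Heinrich, S.~P., Bach, M.~\& Kornmeier, J.}~(2008). Conquer and Divide: A novel approach to spatiotemporal significance testing that accounts for alpha error inflation. {\em Neuroimage} {\bf 41}, Suppl.~1, S159.

\item {\sc Meinshausen, N.}~(2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf 95}, 265--278.

\item {\sc R\"uger, B.}~(1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. {\em Metrika} {\bf 25}, 171--178.

\item {\sc Soni, A.~\& Haupt, J.}~(2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. {\em IEEE Trans.~Inform.~Theory} {\bf 60}, 133--149.

\item {\sc Zrnic, T.~\& Fithian, W.}~(2024a). Locally simultaneous inference. arXiv:2212.09009.

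\item {\sc Zrnic, T.~\& Fithian, W.}~(2024b). A flexible defense against the winner's curse. arXiv:2411.18569.

\end{list}

\end{document}
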